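# Loopy Belief Propagation with Potentials of Any Order: Convergence and Effects of Message Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic range of a pairwise potential limits how much error it can transmit, and this yields convergence conditions for loopy belief propagation (BP). Existing extensions to potentials on $k$ variables lose a factor of $k-1$. We show that no dependence on $k$ is necessary. Let $s_A$ be the log dynamic range of potential $A$. If $\sum_A s_A/(s_A+\frac1{20})\le 1$ over the potentials at each variable, then BP converges geometrically, whatever the orders of the potentials, the numbers of states and the local evidence. For every list of strengths, this condition is optimal up to the constant $\frac1{20}$. The proof uses a belief-weighted measure of error, which also gives strict mean-square bounds for approximate messages and models on graphs with cycles. No comparable bound holds for the worst individual belief.

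**Keywords:** belief propagation, factor graphs, high-order potentials, convergence, quantization

## 1. Introduction

Belief propagation is often applied to models whose potentials involve many variables at once, such as noisy parity checks and penalties on counts or patterns. On graphs with cycles it may fail to converge, and its messages must frequently be approximated.

Ihler, Fisher and Willsky (2005) treated both issues through the *dynamic range* of potentials and message errors, strengthening a convergence condition of Tatikonda and Jordan (2002). They considered pairwise models, noting that any model can be made pairwise by adding variables. However, the usual conversion introduces hard constraints, whose dynamic range is infinite. Mooij and Kappen (2007) work directly with general potentials, but add up a separate worst case for each incoming message. For a potential on $k$ variables, their condition can therefore require a strength of order $1/k$.

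We ask whether this loss is real. *Is the dynamic range of the potentials enough, on its own, to control BP, regardless of how many variables each one involves?*

There is reason to doubt it. An arbitrarily weak potential can turn many small incoming errors into a larger outgoing one, so the worst message error need not contract. We show that the answer is nonetheless yes, because the gain in *total squared* error does not depend on the order. To exploit this, we return to a second idea of Ihler et al., that of weighting errors by the posterior. For their Kullback–Leibler (KL) measure, the triangle inequality, sub-additivity and contraction were adopted as approximations. We prove versions of all three for a related measure.

Section 2 fixes notation and Section 3 summarizes the results. Section 4 develops the error measure. Section 5 applies it to exact and approximate BP, and shows in what sense the conclusions are optimal.

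## 2. Graphical Models

We consider finitely many variables $x_t$, each with finitely many states, and a distribution

$$p(\mathbf x)\propto\prod_t\psi_t(x_t)\prod_A\psi_A(\mathbf x_A)$$

with strictly positive potentials. Each *factor* $A$ involves a set of variables, also written $A$, whose size is its *order*. The set of factors containing $t$ is $\Gamma_t$, which we take to be nonempty.

The dynamic range of a positive function is $d(f)=\max_{a,b}\sqrt{f(a)/f(b)}$. Writing $\operatorname{osc}$ for maximum minus minimum, we have $\operatorname{osc}\log f=2\log d(f)$. The *strength* of $A$ is a number $s_A>0$ with

$$\log d(\psi_A)\le s_A .$$

No bound is placed on the single-node potentials $\psi_t$.

### 2.1 Belief Propagation

On a factor graph (Kschischang et al., 2001), BP forms products and beliefs

$$M_{tA}\propto\psi_t\prod_{B\in\Gamma_t\setminus A}m_{Bt},\qquad M_t\propto\psi_t\prod_{B\in\Gamma_t}m_{Bt},$$

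normalized to sum to one. The parallel update $T$ is

$$(Tm)_{At}(x_t)\propto\sum_{\mathbf x_{A\setminus t}}\psi_A(\mathbf x_A)\prod_{u\in A\setminus t}M_{uA}(x_u). \tag{1}$$

Messages that differ by a scale factor are identified. We call messages *admissible* if $\log d(m_{At})\le s_A$ for all $A$ and $t$. Since (1) averages values of $\psi_A$, its output is always admissible. Modulo constants, the admissible log-messages form a compact convex set, so a fixed point exists by Brouwer's theorem.

### 2.2 Message Approximations

Fix any fixed point $m$, and write $\mu_t$ for its beliefs. The distribution $\mu_A\propto\psi_A\prod_{t\in A}M_{tA}$ has marginals $\mu_t$. For other messages $\hat m$, define the errors

$$e_{At}=\hat m_{At}/m_{At},\qquad E_{tA}=\prod_{B\in\Gamma_t\setminus A}e_{Bt}.$$

If $\hat m$ is admissible, then $\log d(e_{At})\le 2s_A$. By (1), the errors after one update are

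$$e'_{At}(x_t)\propto\mathbb E_{\mu_A}\Big[\prod_{u\in A\setminus t}E_{uA}(x_u)\,\Big|\,x_t\Big]. \tag{2}$$

## 3. Overview of Results

Our main result (Section 5.1) is that BP converges to a unique fixed point, from any positive initial messages, whenever

$$\max_t\sum_{A\in\Gamma_t}\frac{s_A}{s_A+1/20}\le1. \tag{3}$$

With $q$ factors of strength $s$ at each variable, this reads $(q-1)s\le1/20$. With two factors at a variable it reads $s_As_B\le1/400$, so one of them may be arbitrarily strong. We also show the following.

1. If $1/20$ is replaced by $1$, every list of strengths that violates (3) is realized by a model with several fixed points (Section 5.2). Thus (3) identifies the safe strengths up to a universal rescaling.
2. Under (3), the accumulated message error is at most three times the error introduced per iteration, in a weighted root-sum-square sense, plus a transient. An error in a potential is charged only once, whatever its order (Section 5.3).
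3. Averaging is necessary: however weak the potentials, arbitrarily small message errors can shift one belief by a fixed amount (Section 5.4).

## 4. Angular Error Measure

For distributions $p,q$ on a finite set, let

$$\angle(p,q)=\arccos\sum_x\sqrt{p(x)q(x)}.$$

This is the distance between $\sqrt p$ and $\sqrt q$ on the unit sphere, and is half the Fisher–Rao distance (Rao, 1945). In particular, it obeys the triangle inequality. Write $p[e]$ for the distribution proportional to $pe$, and note that

$$d(e)^{-2}\,p\le p[e]\le d(e)^2\,p. \tag{4}$$

We measure an error at $t$ by how far it moves the belief:

$$\theta_t(e)=\angle(\mu_t,\mu_t[e]).$$

### 4.1 Motivation

For small errors the angle is half a standard deviation, which lets us use orthogonality. For a positive weight function $w$, define the seminorm

$$\sigma_w(f)=\min_c\Big(\sum_xw(x)(f(x)-c)^2\Big)^{1/2}.$$

If $w\le Kw'$, then $\sigma_w\le\sqrt K\sigma_{w'}$. We write $p\wedge q$ for the pointwise minimum.

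**Lemma 1.** *The following hold for positive distributions and weights.*

*(i) Along any smooth path, $\angle(p^0,p^1)\le\frac12\int_0^1\sigma_{p^\tau}(\partial_\tau\log p^\tau)\,d\tau$.*

*(ii) Any $p^0,p^1$ are joined by a path, the geodesic, on which $\sigma_{p^\tau}(\partial_\tau\log p^\tau)=2\angle(p^0,p^1)$ and $p^\tau\ge p^0\wedge p^1$.*

*(iii) If $w=q$ or $w=p\wedge q$, then $\sigma_p(f)\le\sigma_w(f)+\operatorname{osc}(f)\,\angle(p,q)$.*

*Proof.* The curve $\sqrt{p^\tau}$ has speed $\frac12\sigma_{p^\tau}(\partial_\tau\log p^\tau)$, which gives (i). For (ii), let $\phi=\angle(p^0,p^1)>0$ and take

$$\sqrt{p^\tau}=\frac{\sin((1-\tau)\phi)\sqrt{p^0}+\sin(\tau\phi)\sqrt{p^1}}{\sin\phi}.$$

This has constant speed $\phi$, and its two coefficients sum to at least one. For (iii), let $c$ be the $w$-weighted mean of $f$. Then

$$\|(f-c)\sqrt p\|_2\le\sigma_w(f)+\operatorname{osc}(f)\|\sqrt p-\sqrt w\|_2,$$

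and $\|\sqrt p-\sqrt w\|_2\le\|\sqrt p-\sqrt q\|_2\le\angle(p,q)$. ∎

A bound on either the dynamic range or the KL-divergence implies a bound on the angle.

**Lemma 2.** *We have $\angle(p,p[e])\le\frac12\log d(e)$ and $\angle(p,q)^2\le D(p\|q)$.*

*Proof.* For the first, apply Lemma 1(i) to $p[e^\tau]$ and bound the standard deviation by half the oscillation. For the second, with $\phi=\angle(p,q)$, we have $\phi^2\le-2\log\cos\phi\le D(p\|q)$, the last step by Jensen's inequality. ∎

### 4.2 Additivity and Error Contraction

We first consider products. The measure is sub-additive up to a constant, and one of the errors may be left out of that constant. This exemption is what allows a strong potential at each variable.

**Theorem 3.** *For any positive functions $e_1,\dots,e_n$ of $x_t$,*

$$\theta_t(e_1\cdots e_n)\le d(e_2)\cdots d(e_n)\sum_{j=1}^n\theta_t(e_j).$$

*Proof.* Let $p^\tau$ be the geodesic from $p$ to $q$. The logarithmic derivatives of $p^\tau[e]$ and $p^\tau$ differ by a constant. Thus (4) and Lemma 1 give $\angle(p[e],q[e])\le d(e)\angle(p,q)$. Hence

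$$\theta_t(e_1e_2)\le\theta_t(e_2)+\angle(\mu_t[e_2],\mu_t[e_1e_2])\le\theta_t(e_2)+d(e_2)\theta_t(e_1),$$

and the claim follows by induction. ∎

We next consider the passage of infinitesimal errors through a factor. Define

$$\gamma(s)=\min\{e^{2s}-1,\;10s\}.$$

For families $f=(f_t)_{t\in A}$ and $w=(w_t)_{t\in A}$, put $\|f\|_w^2=\sum_t\sigma_{w_t}(f_t)^2$. A joint distribution in the subscript stands for its family of marginals.

**Theorem 4.** *Let $\nu\propto\psi P$, where $P$ is a positive product distribution on $\mathbf x_A$ and $\log d(\psi)\le s$. Given functions $g_t(x_t)$, let $f_t(x_t)=\mathbb E_\nu[\sum_{u\ne t}g_u\mid x_t]$. Then*

$$\|f\|_\nu\le\gamma(s)\|g\|_\nu .$$

*Moreover, every function $h(\mathbf x_A)$ satisfies $\sum_t\operatorname{Var}_\nu\mathbb E_\nu[h\mid x_t]\le(1+\gamma(s))\operatorname{Var}_\nu h$.*

*Proof.* Work in the Hilbert space of families $g$ with $\mathbb E_\nu g_t=0$. Let $Ug=G=\sum_tg_t\in L^2(\nu)$. On functions of mean zero, the adjoint is $(U^*h)_t=\mathbb E_\nu[h\mid x_t]$, so $f=(U^*U-I)g$. Both claims therefore follow from

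$$\big|\operatorname{Var}_\nu G-\|g\|_\nu^2\big|\le\gamma(s)\|g\|_\nu^2. \tag{5}$$

We first use the comparison of Holley and Stroock (1987). We have $r_-P\le\nu\le r_+P$ with $r_+/r_-\le e^{2s}$, and the same bounds hold for the marginals. Since variances add under $P$,

$$e^{-2s}\|g\|_\nu^2\le\operatorname{Var}_\nu G\le e^{2s}\|g\|_\nu^2. \tag{6}$$

For strong potentials we improve the upper bound by symmetrization. Let $X,X'$ be independent with law $\nu$. Call two pairs of configurations equivalent if one is obtained from the other by exchanging $x_t$ and $x_t'$ for some set of indices $t$. Fix a class with representative $(x,x')$, and put $c_t=g_t(x_t)-g_t(x_t')$.

Under $P\otimes P$, the conditional law on the class is uniform. There $G(X)-G(X')$ is distributed as $\sum_t\pm c_t$ with independent fair signs. Under $\nu\otimes\nu$, the conditional probabilities are at most $e^{4s}$ times as large. The inequality of Hoeffding (1963) then gives

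$$\Pr\Big[(G(X)-G(X'))^2>z\sum_tc_t^2\;\Big|\;\text{class}\Big]\le\min\{1,\,2e^{4s-z/2}\}.$$

The right side integrates over $z>0$ to $8s+2+2\log2$. The sum $\sum_tc_t^2$ is constant on each class and has expectation $2\|g\|_\nu^2$. Averaging over classes gives

$$\operatorname{Var}_\nu G\le(8s+3.4)\|g\|_\nu^2. \tag{7}$$

For $s\le1.2$ we have $e^{2s}-1\le10s$, and for $s\ge1.2$ we have $8s+2.4\le10s$. Also $1-e^{-2s}\le2s\le\gamma(s)$. Thus (6) and (7) imply (5). ∎

Finite errors are harder, because they change the weights with which they are measured. A direct comparison of weights costs a factor exponential in $s$. We can avoid this cost when either the potential or the incoming errors have small dynamic range.

**Theorem 5.** *Let a factor $A$ of strength $s$ receive errors $E_t$ and produce errors $e'_t$ by (2). Suppose that either $s\le1/5$, or $\log d(E_t)\le1/(200s)$ for every $t\in A$. Then*

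$$\sum_{t\in A}\theta_t(e'_t)^2\le(12s)^2\sum_{t\in A}\theta_t(E_t)^2.$$

*Proof.* See Appendix A. ∎

For pairwise potentials, the gain found by Ihler et al. is $\tanh s$, which never exceeds one. Section 5.2 shows that for general potentials, linear growth in $s$ does occur.

## 5. Applying the Measure to Graphs with Cycles

We combine the errors of all messages into the metric

$$\Delta(\hat m,\tilde m)^2=\sum_A\frac1{s_A}\sum_{t\in A}\angle\big(\mu_t[\hat m_{At}/m_{At}],\,\mu_t[\tilde m_{At}/m_{At}]\big)^2.$$

The form of condition (3) comes from the following inequality at a single variable.

**Lemma 6.** *If $\kappa_A>0$ and $\sum_A\kappa_A/(1+\kappa_A)\le1$, then for all real $y_A$,*

$$\sum_A\kappa_A\Big(\sum_{B\ne A}y_B\Big)^2\le\sum_B\frac{y_B^2}{\kappa_B}.$$

*Proof.* Put $a_A=\kappa_A/(1+\kappa_A)$. By Cauchy–Schwarz, $(\sum_{B\ne A}y_B)^2\le(1-a_A)\sum_{B\ne A}y_B^2/a_B$. Since $\kappa_A(1-a_A)=a_A$, the left side is at most

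$$\sum_B\frac{y_B^2}{a_B}\sum_{A\ne B}a_A\le\sum_B\frac{1-a_B}{a_B}\,y_B^2.\qquad∎$$

### 5.1 Convergence of Loopy Belief Propagation

**Theorem 7 (BP convergence).** *Under condition (3), all admissible messages $\hat m$ satisfy*

$$\Delta(T\hat m,m)\le\tfrac23\,\Delta(\hat m,m).$$

*Consequently the fixed point is unique, and BP converges to it geometrically from any positive initial messages.*

*Proof.* Put $\kappa_A=20s_A$ and $a_A=\kappa_A/(1+\kappa_A)$, so that (3) reads $\sum_{A\in\Gamma_t}a_A\le1$.

We first check that Theorem 5 applies to every factor. For distinct $A,B\in\Gamma_t$ we have $1-a_B\ge a_A$, and so $\sum_{B\ne A}\kappa_B\le(1-a_A)/a_A=1/\kappa_A$. Hence

$$\log d(E_{tA})\le\sum_{B\in\Gamma_t\setminus A}2s_B\le\frac1{10\kappa_A}=\frac1{200s_A}.$$

Next let $A^*$ be a strongest factor at $t$. Then $\sum_{B\ne A^*}\kappa_B\le\sum_{B\ne A^*}a_B/(1-a_{A^*})\le1$, so

$$\prod_{B\in\Gamma_t\setminus A^*}d(e_{Bt})\le e^{1/10}<\tfrac{10}9.$$

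For any $\Gamma\subseteq\Gamma_t$, apply Theorem 3, listing $A^*$ first if it is present. This gives

$$\theta_t\Big(\prod_{B\in\Gamma}e_{Bt}\Big)\le\frac{10}9\sum_{B\in\Gamma}\theta_t(e_{Bt}). \tag{8}$$

Since $12s_A=\frac35\kappa_A$, Theorem 5, inequality (8) and Lemma 6 give in turn

$$\begin{aligned}
\sum_A\sum_{t\in A}\frac{\theta_t(e'_{At})^2}{\kappa_A}
&\le\frac9{25}\sum_t\sum_{A\in\Gamma_t}\kappa_A\,\theta_t(E_{tA})^2\\
&\le\frac49\sum_t\sum_{A\in\Gamma_t}\kappa_A\Big(\sum_{B\in\Gamma_t\setminus A}\theta_t(e_{Bt})\Big)^2\\
&\le\frac49\sum_t\sum_{B\in\Gamma_t}\frac{\theta_t(e_{Bt})^2}{\kappa_B}.
\end{aligned}$$

This is the stated contraction. The remaining claims follow because one update makes any messages admissible. ∎

The same argument covers serial schedules. A *sweep* visits each factor once and updates all its outgoing messages from the latest inputs.

**Corollary 8.** *Under (3), repeated sweeps converge geometrically, even if their order varies.*

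*Proof.* All messages are admissible after one sweep. Let $\Delta_0,\Delta_1$ be the distances to $m$ before and after a later sweep. In the preceding calculation, bound each $\theta_t(e_{Bt})$ by the larger of its old and new values. This gives $\Delta_1^2\le\frac49(\Delta_0^2+\Delta_1^2)$, or $\Delta_1^2\le\frac45\Delta_0^2$. ∎

To compare with earlier work, take variables in $\{\pm1\}$, each belonging to $q$ noisy parity checks $\psi_A=\exp(s\prod_{t\in A}x_t)$ of order $k$, with arbitrary local evidence.

| Method | Sufficient condition for convergence |
|---|---|
| Mooij and Kappen (2007) | $(q-1)(k-1)\tanh s<1$ |
| Theorem 7 | $(q-1)s\le1/20$ |

The earlier condition is better at low order. Ours is better by a factor that grows linearly in $k$.

A dependence on the order also appears in related work on partition functions. Barvinok (2024) obtains a zero-free disc of radius $1/(3q\sqrt{k-1})$ for interactions that are 1-Lipschitz in each variable, and shows this to be optimal up to a constant. That result uses a different normalization and does not concern BP. We know of no earlier convergence condition for BP with general potentials that depends on their dynamic ranges alone.

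### 5.2 Uniqueness and multiple fixed points

For uniqueness alone, the constant can be improved. Following Watanabe and Fukumizu (2009), we count fixed points by their indices. We use a standard consequence of degree theory. Suppose that a smooth map $F:\mathbb R^n\to\mathbb R^n$ has bounded image and that $\det(I-F')\ne0$ at every fixed point. Then the signs of these determinants sum to one.

**Theorem 9.** *BP has a unique fixed point, which is locally attracting, if*

$$\max_t\sum_{A\in\Gamma_t}\frac{\gamma(s_A)}{1+\gamma(s_A)}<1.$$

*In particular, this holds if $\sum_{A\in\Gamma_t}(1-e^{-2s_A})<1$ for all $t$.*

*Proof.* Choose $\rho<1$ and numbers $\kappa_A\ge\gamma(s_A)/\rho$ that satisfy the hypothesis of Lemma 6 at every variable. Regard $T$ as a map on log-messages modulo constants. By (2), its Jacobian at any fixed point is

$$(Jf)_{At}=\mathbb E_{\mu_A}\Big[\sum_{u\in A\setminus t}\ \sum_{B\in\Gamma_u\setminus A}f_{Bu}\,\Big|\,x_t\Big].$$

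Theorem 4 and Lemma 6 give

$$\sum_A\sum_{t\in A}\frac{\sigma_{\mu_t}((Jf)_{At})^2}{\kappa_A}\le\rho^2\sum_A\sum_{t\in A}\frac{\sigma_{\mu_t}(f_{At})^2}{\kappa_A}. \tag{9}$$

Every fixed point is therefore attracting and has $\det(I-J)>0$. Since $T$ has bounded image, there is exactly one. ∎

We now show that condition (3) has the right form for all strengths.

**Theorem 10 (Multiple fixed points).** *Let $s_1,\dots,s_q>0$ satisfy $\sum_js_j/(s_j+1)>1$. There is a binary model in which every variable belongs to exactly $q$ factors, of log dynamic ranges $s_1,\dots,s_q$, and for which BP has at least three fixed points.*

*Proof.* Given $s$, put $v=e^{2s}-1$. On $n+1$ variables in $\{\pm1\}$, take the potential

$$\psi=1+v\cdot\mathbf 1[\text{all variables agree}],$$

which has $\log d(\psi)=s$. If every input is proportional to $e^{zx}$, every output is proportional to $e^{\varphi(z)x}$, where

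$$\varphi(z)=\frac12\log\frac{1+vr^n}{1+v(1-r)^n},\qquad r=\frac{e^z}{2\cosh z}.$$

The function $\varphi$ is odd and bounded, with slope $\lambda=\varphi'(0)=nv/(v+2^n)$. We can choose $n$ so that $\lambda\ge s$:

- If $v\le8$, take $n=2$. The inequality $4v/(v+4)\ge\log(1+v)$ follows by comparing derivatives on $[0,8]$.
- If $v>8$, take $n=\lfloor\log_2v\rfloor\ge3$. Then $\lambda\ge n/2$, while $2s<\log(1+2^{n+1})\le n$.

Make this choice of $n_j$ for each $s_j$. Place the variables on a grid with side lengths $n_1+1,\dots,n_q+1$. Put the $j$th potential on every line parallel to the $j$th axis, and set $\psi_t=1$.

Messages of the form $e^{y_jx}$, depending only on the direction $j$, keep this form under BP. They evolve by the bounded odd map $F_j(y)=\varphi_j(\sum_{l\ne j}y_l)$. At the origin,

$$\det(I-F'(0))=\prod_j(1+\lambda_j)\Big(1-\sum_j\frac{\lambda_j}{1+\lambda_j}\Big)<0.$$

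The origin therefore cannot be the only fixed point, and the others come in pairs $\pm y$. ∎

### 5.3 Introducing message and model errors

We now let each update be followed by an approximation, which may be biased, correlated with other errors, or adversarial. We require only that the resulting messages be admissible. Since $s_A$ is an upper bound, it can be chosen to leave room for the approximation. Write

$$S_t=\sum_{A\in\Gamma_t}s_A,\qquad W=\sum_tS_t.$$

**Theorem 11.** *Assume (3). Let $\hat m^0,\hat m^1,\dots$ be admissible, with $\Delta(\hat m^{i+1},T\hat m^i)\le\delta$ for all $i$. Then the beliefs after $n$ iterations satisfy*

$$\Big(\sum_t\frac{\angle(\mu_t,\hat M_t^n)^2}{S_t}\Big)^{1/2}\le\frac{10}9\Delta(\hat m^n,m)\le\frac{10}9\Big[\Big(\frac23\Big)^n\sqrt W+3\delta\Big].$$

*Proof.* By (8) and Cauchy–Schwarz,

$$\angle(\mu_t,\hat M_t^n)^2\le\Big(\frac{10}9\Big)^2S_t\sum_{A\in\Gamma_t}\frac{\theta_t(e_{At}^n)^2}{s_A},$$

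which gives the first inequality. By Lemma 2, $\theta_t(e^0_{At})\le s_A$, so $\Delta(\hat m^0,m)^2\le W$. Theorem 7 and the triangle inequality give $\Delta(\hat m^{i+1},m)\le\frac23\Delta(\hat m^i,m)+\delta$. Summing this recursion proves the second inequality. ∎

For example, suppose that $S_t\le S$ for all $t$, and that quantization adds an error of log dynamic range at most $\epsilon s_A$ to each message from $A$. Lemma 2 gives $\delta\le\frac12\epsilon\sqrt W$. The root-mean-square angle between exact and approximate beliefs is then at most

$$\tfrac{10}9S\big[(\tfrac23)^n+\tfrac32\epsilon\big].$$

An error in a potential affects all its outgoing messages, so Theorem 11 would charge it once per message. For fixed points, it need only be charged once.

**Theorem 12.** *Let two models have the same factor graph and single-node potentials. Suppose that $\psi_A$ and $\hat\psi_A$ both have strength $s_A$, that (3) holds, and that $\log d(\hat\psi_A/\psi_A)\le\delta_A$. Then their fixed-point beliefs satisfy*

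$$\sum_t\frac{\angle(\mu_t,\hat\mu_t)^2}{S_t}\le\sum_A\Big(10+\frac1{s_A}\Big)\delta_A^2 .$$

*Proof.* For $\tau\in[0,1]$, the potentials $\psi_A^{1-\tau}\hat\psi_A^\tau$ also have strength $s_A$. For each such model, (9) holds with $\kappa_A=20s_A$ and $\rho=1/2$. The unique fixed point is therefore smooth in $\tau$, by the implicit function theorem. The derivative $f$ of its log-messages solves

$$f=Jf+\xi,\qquad \xi_{At}=\mathbb E_{\mu_A^\tau}\big[\log(\hat\psi_A/\psi_A)\mid x_t\big].$$

Use the norm $|f|^2=\sum_A\sum_{t\in A}\sigma_{\mu_t^\tau}(f_{At})^2/s_A$. By (9), $|f|\le2|\xi|$. The variance of $\log(\hat\psi_A/\psi_A)$ is at most $\delta_A^2$, so the second part of Theorem 4 gives

$$|\xi|^2\le\sum_A(1+10s_A)\,\delta_A^2/s_A.$$

By Cauchy–Schwarz, $\sum_t\sigma_{\mu_t^\tau}(\partial_\tau\log\mu_t^\tau)^2/S_t\le|f|^2$. Integrating over $\tau$, with Lemma 1(i) and Minkowski's inequality, proves the claim. ∎

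### 5.4 Failure of worst-case bounds

Under the convergence condition for pairwise models, Ihler et al. bound the error in *every* belief by a quantity that, in the steady state, vanishes with the largest injected error. This guarantee does not extend to general potentials. The example uses amplification by majorities, a mechanism familiar from Bramson and Kalikow (1993).

**Proposition 13.** *For every $s>0$ there is a $c>0$ with the following property. For every $\delta\in(0,s]$, there is a tree-structured model with at most two factors per variable, all of strength $s$, in which injected errors of log dynamic range at most $\delta$ change the mean of one belief by at least $c$.*

*Proof.* Put variables in $\{\pm1\}$ on a complete $k$-ary tree, with $k$ odd and $\psi_t=1$. Join each internal variable $x_0$ to its children by the potential $\exp(s\,x_0\operatorname{maj}(x_1,\dots,x_k))$. All exact messages are uniform.

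If the children's upward messages have mean $y$, the message to the parent has mean

$$F(y)=\tanh(s)\,\mathbb E_y[\operatorname{maj}],$$

where the expectation is over independent signs of mean $y$. This function is increasing, with $F(1)<1$ and

$$F'(0)=\tanh(s)\,k\binom{k-1}{(k-1)/2}2^{1-k}.$$

The derivative grows like $\sqrt k$, so we may fix $k$ with $F'(0)>1$. Let $y^*$ be the least positive fixed point of $F$.

At each iteration, multiply the upward messages of the lowest factors by $e^{\delta x}$. On a tree of depth $h$, the root belief then settles at mean $F^{\circ(h-1)}(\tanh\delta)$. As $h$ grows, this tends to a limit of at least $y^*$. Take $c=y^*/2$ and $h$ large. ∎

For $s\le1/20$ these models satisfy (3). They are consistent with Theorem 11 because errors spread over very many messages are concentrated onto a few.

## 6. Conclusions and Future Directions

The dynamic ranges of the potentials suffice to guarantee convergence of loopy BP, with no restriction on their orders. The appropriate condition has the form $\sum_As_A/(s_A+c)\le1$. It is sufficient with $c=1/20$, and with $c=1$ every violation admits a counterexample. The same condition controls the total effect of approximate messages and potentials, although it cannot control the worst belief.

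We have not determined the best constant. For weak potentials, Theorems 9 and 10 locate the uniqueness threshold to within a factor of about two, but we do not know whether the condition of Theorem 9 implies global convergence. Our bounds also compare approximate BP only with exact BP. Bounding the distance to the true marginals independently of the order, and allowing potentials with zeros, remain to be studied.

## Appendix A. Proof of Theorem 5

Write $\Theta_{\rm in}^2=\sum_t\theta_t(E_t)^2$, $\Theta_{\rm out}^2=\sum_t\theta_t(e'_t)^2$ and $\gamma=\gamma(s)$. We introduce the incoming errors gradually, along a smooth path $E_t^\tau=\exp g_t^\tau$ with $g_t^0=0$ and $E_t^1\propto E_t$. Let $e_t^\tau=\exp f_t^\tau$ be the resulting right side of (2). Here superscripts index the path, and dots denote derivatives in $\tau$.

We have $f_t^0=0$. Each $e_t^\tau$ is proportional to a ratio of admissible messages, so

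$$\operatorname{osc}f_t^\tau\le4s. \tag{10}$$

The distribution $\nu^\tau\propto\mu_A\prod_tE_t^\tau$ is proportional to $\psi_A$ times a product distribution. Its marginals are

$$\nu_t^\tau=\mu_t[E_t^\tau e_t^\tau].$$

Differentiating (2) gives $\dot f_t^\tau=\mathbb E_{\nu^\tau}[\sum_{u\ne t}\dot g_u^\tau\mid x_t]$. By Theorem 4,

$$\|\dot f^\tau\|_{\nu^\tau}\le\gamma\|\dot g^\tau\|_{\nu^\tau}. \tag{11}$$

We choose the path differently in the two cases. Throughout, bounds for single variables are combined over $t\in A$ by Minkowski's inequality.

**Weak potential, $s\le1/5$.** Choose the path so that $q_t^\tau=\mu_t[E_t^\tau]$ is the geodesic from $\mu_t$ to $\mu_t[E_t]$. Then $\|\dot g^\tau\|_{q^\tau}=2\Theta_{\rm in}$. By (4) and (10), the weights $\nu_t^\tau$ and $q_t^\tau$ are within a factor $e^{4s}$ of each other. Thus (11) gives

$$\|\dot f^\tau\|_{q^\tau}\le2e^{4s}\gamma\,\Theta_{\rm in}.$$

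The weights $w_t=\mu_t\wedge q_t^1$ lie below $q_t^\tau$ for every $\tau$. Integrating, $\|f^1\|_w\le2e^{4s}\gamma\,\Theta_{\rm in}$. Lemma 1(iii) and (10) now give

$$\|f^1\|_\mu\le(2e^{4s}\gamma+4s)\,\Theta_{\rm in}.$$

Finally, the path $\mu_t[\exp(\tau f_t^1)]$ lies below $e^{4s}\mu_t$. By Lemma 1(i),

$$\Theta_{\rm out}\le\tfrac12e^{2s}\|f^1\|_\mu\le e^{2s}(e^{4s}\gamma+2s)\,\Theta_{\rm in}.$$

For $s\le1/5$ we have $e^{2s}\le\frac32$ and $\gamma\le\frac52s$. The coefficient is therefore at most $\frac32(\frac{45}8+2)s<12s$.

**Strong potential, $s>1/5$.** Put $g_t=\log E_t$ and $\omega=1/(100s)$. By hypothesis $\operatorname{osc}g_t\le\omega$. We also have $\omega\le1/20$ and $\gamma\omega\le1/10$.

The geodesic from $\mu_t$ to $\mu_t[E_t]$ lies above $e^{-\omega}\mu_t$. Its logarithmic derivative integrates to $g_t$ plus a constant, so Lemma 1(ii) gives

$$\|g\|_\mu\le2e^{\omega/2}\,\Theta_{\rm in}. \tag{12}$$

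Now take the path $g^\tau=\tau g$, and define

$$p_t^\tau=\mu_t[e_t^\tau],\qquad\Theta_*=\max_{0\le\tau\le1}\Big(\sum_t\angle(\mu_t,p_t^\tau)^2\Big)^{1/2}.$$

The weights $\nu_t^\tau$ and $p_t^\tau$ are within a factor $e^\omega$ of each other. By (11) and Lemma 1(iii),

$$\|\dot f^\tau\|_{p^\tau}\le e^\omega\gamma\|g\|_{p^\tau}\le e^\omega\gamma\big(\|g\|_\mu+\omega\Theta_*\big).$$

Apply Lemma 1(i) to each initial segment of the path, and use (12). This gives

$$\Theta_*\le e^{3\omega/2}\gamma\,\Theta_{\rm in}+\tfrac12e^\omega\gamma\omega\,\Theta_*\le10.8\,s\,\Theta_{\rm in}+0.06\,\Theta_*.$$

Since $\Theta_*$ is finite, we conclude that $\Theta_{\rm out}\le\Theta_*\le12s\,\Theta_{\rm in}$. ∎
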